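# Random variate generation for unimodal distributions whose mode is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a unimodal distribution has known mean and known variance $\sigma^2$, and that its probabilities, or its density, are bounded by $M$ and can be computed in a black box. When the mode is not given and $\sigma M$ is large, the smallest worst-case expected number of evaluations per random variate is of exact order $(\sigma M)^{2/5}$ (with $M\le1$ in the discrete case). The lower bound persists when any fixed number of moments is supplied. The generator that attains it is exact and does not need $M$. In the discrete case, set-up followed by rejection from one dominating sequence costs at least order $(\sigma M)^{1/2}$.

## 1. Introduction

The moments of a distribution are often easier to obtain than its mode. The Poisson-Poisson law with parameters $p>0$ and $0\le\lambda<1$ has mean $p/(1-\lambda)$ and variance $p/(1-\lambda)^3$, for example, but no general formula locates its peak. In his study of that family, Devroye (1989, section 4) considers a universal rejection method for unimodal laws with mean $\mu$, variance $\sigma^2$, mode $m$ and probabilities at most $M$. It needs on average
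$$M+3\bigl(3(\sigma^2+(\mu-m)^2)\bigr)^{1/3}M^{2/3}$$
iterations, which is of order $(\sigma M)^{2/3}$. The values $m$ and $M$ come from a preprocessing step, and he remarks that the method can be adapted when $m$ is unavailable. We determine how fast a universal method can be when the preprocessing is included in the cost.

A sequence or function is unimodal if it is nondecreasing up to some point and nonincreasing from there on. Ties are allowed. For $M\le1$, let $\mathcal D(\mu,\sigma,M)$ be the class of unimodal probability vectors $(p_j)$ on the integers with mean $\mu$, variance $\sigma^2$ and $\max p_j\le M$. For $M>0$, let $\mathcal F(\mu,\sigma,M)$ be the corresponding class of densities.

A generator has a source of uniform variates, and may ask for exact values $p_j$ or $f(x)$ at adaptively chosen points. Its cost $N$ is the number of these evaluations. Other work is not counted. For $\sigma M$ above a constant, we prove the following.

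**A.** Every generator for either class has $E(N)\ge\kappa(\sigma M)^{2/5}$ on some member, for a constant $\kappa>0$. This remains so if any fixed number of moments is supplied and a total variation error of $1/4$ is tolerated (Theorem L1).

**B.** On $\mathcal D(\mu,\sigma,M)$, set-up followed by rejection from one dominating sequence has worst-case cost at least $\kappa\min(\sigma M,\sqrt\sigma)\ge\kappa\sqrt{\sigma M}$ (Theorem L2). In particular, such methods cannot keep the exponent $2/3$ without the mode.

**C.** There is an exact generator with $E(N)\le C(\sigma M)^{2/5}$ on both classes. It is given only $\mu$ and $\sigma$ (Theorem C1).

Earlier black box methods assume more. Devroye (1986, chapter VII) gives dominating curves for unimodal densities with known mode, and the extension of the acceptance-complement method to unimodal laws in Devroye (2026) uses the mode as well. For log-concave densities, the mean and variance can take its place (Devroye, 2012). Barabesi and Pratelli (2014) avoid the mode by using the characteristic function.

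The closest lower bounds are those of Chewi, Gerber, Lu, Le Gouic and Rigollet (2022). They show that a deterministic set-up needs order $\log n$ evaluations to dominate an unnormalized, strictly unimodal law on $n$ points within a constant factor. Strictness lets one find the mode by comparisons (Kiefer, 1953). For the full unimodal class without the mode, the best earlier bound known to us is the order $\sigma M$ obtained from a flat dominating curve.

Three ideas are borrowed. Novak (1992) showed that adaptive Monte Carlo methods integrate monotone functions with error of order $n^{-3/2}$, and no better. Perturbations with random signs go back to Bakhvalov (1959). Our way of turning estimates into exact decisions is a form of the reverse-time martingale technique of Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011); see also Nacu and Peres (2005).

The hard distributions have a flat stretch. The lower bounds thus limit universal methods, and do not apply to generators designed for one family such as the Poisson-Poisson. The generator of section 5 is meant to settle the exponent, and no practical speed is claimed for it.

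All proofs are in the Appendix. We write $(\cdot)_+$ for the positive part and $|I|$ for the length of an interval. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They are absolute, except that in section 4 and its proofs they may depend upon the number $k$ of moments.

## 2. Properties of unimodal densities

In sections 2, 3 and 5, $f$ is a bounded unimodal density with mean $0$ and variance at most $1$, and $K=\max(2,\sup f)$. A point $z\in[-4,4]$ is called a *record* if $f(z)\ge\max(f(-4),f(4))$. With a record we associate
$$h=f(z),\qquad g=\min(f,h),\qquad A=\{f>h\},\qquad w=\int(f-g).$$
We call $g$ the visible part of $f$, and $w$ the hidden mass. When $w>0$, the hidden part has center of gravity $c=w^{-1}\int x(f-g)$.

**Lemma P1. Shape.** *The density is monotone on $(-\infty,-2]$ and on $[2,\infty)$, and $f(x)\le4|x|^{-3}$ for $|x|\ge4$. For every record $z$, the function $g$ is unimodal with mode $z$, we have $g(x)\le1/|x-z|$, and $A$ is a possibly empty subinterval of $(-4,4)$. If $w>0$, then $c\in A$, $|A|\ge w/K$ and $h|z-c|\le1$.*

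This yields a dominating curve of area $O(K)$ when $K$ is known, and one of area $O(\log K)$ when a mode is known. The polynomial cost in A is therefore due to the missing mode.

Integrals will be estimated by stratified sampling (Haber, 1966). Put $q=1$ on $[-4,4]$, and $q(x)=\delta^{-2}$ for $\delta<|x|\le2\delta$, $\delta=4,8,16,\dots$. Write $Q(I)=\int_Iq$. Given a partition of the line into finitely many intervals, or *cells*, place a *marker* $\xi_I$ in each cell, and define
$$\langle\varphi\rangle=\sum_IQ(I)\,\frac{\varphi(\xi_I)}{q(\xi_I)}.$$
The markers are *fresh* if they are independent and $\xi_I$ has density $q/Q(I)$ on $I$. In that case $E\langle\varphi\rangle=\int\varphi$.

For a record $z$ and $n\in\{2,4,8,\dots\}$, the partition $\mathcal P(z,n)$ is built in two steps. Let $\delta_0$ be the largest integer power of two not exceeding $n^{-2}/(1+h)$. First cut the line at $\pm4,\pm8,\dots,\pm4n^2$, at $z$, and at those points $z\pm\delta$, $\delta=\delta_0,2\delta_0,\dots,4$, that lie in $(-4,4)$. This produces:

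- at most two *central cells*, adjacent to $z$ within $[-4,4]$;
- *inner shells* $\{\delta<\pm(x-z)<2\delta\}\cap(-4,4)$, for which we set $r=n\delta^{1/4}$;
- *outer shells* $\{\delta<\pm x<2\delta\}$, for which we set $r=n\delta^{-1/4}$;
- two *tails*.

Next, in each shell $J$, bisect subintervals $I$, starting with $J$, for as long as
$$|I|>|J|/r\qquad\text{or}\qquad |I|\operatorname{osc}(I)>|J|\,G/r^2. \tag{1}$$
Here $G$ is the larger of the values of $g$ at the ends of $J$, and $\operatorname{osc}(I)$ is the absolute difference of its values at the ends of $I$.

Let $\Gamma(z,n)$ be $n^{-2}$ plus the sum, over the bounded cells, of $|I|$ times the larger end value of $g$ on $I$.

**Lemma P2. Integration.** *The partition $\mathcal P(z,n)$ has at most $C(n+\log K)$ cells, and is found with that many evaluations. On it, and on each of its refinements, the following hold.*

*A. For all positions of the markers, $\langle g\rangle\le\Gamma(z,n)\le1-w+CK^{1/4}/n$.*

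*B. For fresh markers, $\operatorname{Var}\langle g\rangle\le CK^{3/4}n^{-3}$.*

*C. For fresh markers and $w>0$, $\operatorname{Var}\langle(x-c)g\rangle\le Cn^{-3}$.*

It matters for the exponent that $K$ does not appear in part C.

## 3. Design of a generator

This section is motivation only. Picture a spike of mass $1/2$ and width about $1/K$ standing on a flat stretch of $f$. Evaluations beside the spike do not point towards it, so a blind search takes about $K$ steps.

The mean does carry information, since the spike must balance the rest of the distribution. With $n$ evaluations, the first moment of the rest can be estimated to within $n^{-3/2}$. This confines the spike to a window of that length. Another $n$ evaluations cover the window with mesh $n^{-5/2}$, and the spike is found when $n^{5/2}\approx K$.

Exactness raises a second difficulty. A failed search does not prove that no spike exists, so the generator must keep searching with probability at least proportional to the hidden mass. Riemann sums bound that mass only to within $1/n$, and $\sum1/n$ diverges. We will instead keep a trial running with probability proportional to a Monte Carlo estimate of the hidden mass, whose error is summable.

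## 4. Lower bounds

### 4.1. Distributions with prescribed moments

Fix integers $k\ge2$ and $n\ge64$. Divide $(1,k+2]$ into blocks of length $1/(2n)$, numbered $t=1,\dots,2n(k+1)$ from the left. For $1\le i\le2n$, *column* $i$ is the union of the blocks $i+2nl$, $0\le l\le k$.

Let $b$ be the density that equals $a$ on $[-1,1]$, equals $a-t\Delta$ on block $t$, and vanishes elsewhere. Here $\Delta=a/(4n(k+1))$, and normalization forces $1/(k+3)\le a\le1/2$.

A function is *admissible* if it is constant on each block, zero off the blocks, and at most $\Delta/2$ in absolute value. The sum of $b$ and an admissible function lies between $0$ and $a$, and is nonincreasing on $[-1,\infty)$.

**Lemma L1. Moment correction.** *For each column $i$ and $0\le r\le k$, there is a function $\psi_{i,r}$, constant on each block and zero off column $i$, such that $|\psi_{i,r}|\le Cn$ and*
$$\int x^s\psi_{i,r}(x)\,dx=\mathbf 1_{\{s=r\}},\qquad0\le s\le k.$$

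We can therefore fix $\gamma\in(0,1/4]$, depending only upon $k$, such that
$$(k+1)\,\gamma n^{-2}\sup|\psi_{i,r}|\le\Delta/2\qquad\text{for all }n,i,r. \tag{2}$$

To pass to the integers we use B-splines, as in Schoenberg (1946). Let $Z$ be the sum of $k+1$ independent uniform $[-1/2,1/2]$ variates, and let $B$ be its continuous density.

**Lemma L2. Rounding.** *Let $X$ be bounded and independent of $Z$, and put $p_j=E\,B(j-X)$. Then $\sum_jj^rp_j=E(X+Z)^r$ for $0\le r\le k$. If $X$ is unimodal, possibly with an atom at its mode, then $(p_j)$ is unimodal.*

### 4.2. Arbitrary generators

Let $\theta_1,\dots,\theta_n$ be random signs, let $V$ be uniform on $[-1,1]$, and let $R$ be uniform on $\{n+1,\dots,2n\}$, all independent. The spike has center and width
$$S=\gamma n^{-2}(\theta_1+\dots+\theta_n+V),\qquad d=\gamma n^{-5/2}.$$
With $m_r$ denoting the $r$-th moment of the uniform law on $[S-d/2,S+d/2]$, define $f$ by
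$$2f=b+\frac1d\mathbf 1_{[S-d/2,\,S+d/2]}-\gamma n^{-2}\Bigl(\sum_{i=1}^n\theta_i\psi_{i,1}+V\psi_{R,1}\Bigr)-\sum_{r=2}^km_r\psi_{R,r}. \tag{3}$$
The counterweight to the spike is spread over $n$ columns, and all remaining corrections are hidden in column $R$. After rescaling and rounding, these densities give our first result.

**Theorem L1. Lower bound.** *For each $k\ge2$ there are constants $K_0,\kappa>0$ with the following property. If $M\le1$ and $\sigma M\ge K_0$, then $\mathcal D(\mu,\sigma,M)$ has a subfamily whose members share their first $k$ moments, such that every generator with total variation error at most $1/4$ on each member has*
$$E(N)\ge\kappa(\sigma M)^{2/5}$$
*on some member. The same holds for $\mathcal F(\mu,\sigma,M)$, without the condition $M\le1$.*

### 4.3. The rejection method

By a *rejection method* for a class we mean the following. A set-up, possibly adaptive and randomized, makes $N_0$ evaluations and produces a sequence $(H_j)$. For each member of the class, $H_j\ge p_j$ for all $j$ with probability one. The usual loop then follows, and takes on average $\sum_jH_j$ iterations.

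**Theorem L2. Cost of rejection.** *There are absolute constants $K_0,\kappa>0$ such that, if $M\le1$ and $\sigma M\ge K_0$, some member of $\mathcal D(\mu,\sigma,M)$ forces every rejection method for that class to have*
$$N_0+\sum_jH_j\ge\kappa\min(\sigma M,\sqrt\sigma)\ge\kappa\sqrt{\sigma M}$$
*with probability one.*

For $M\le\sigma^{-1/2}$, no set-up can thus improve upon the flat dominating curve by more than a constant factor.

## 5. An optimal universal generator

### 5.1. The search for hidden mass

To *test* a list of points is to evaluate $f$ at those that lie in $[-4,4]$, and then to move $z$ to the best of them if it beats $f(z)$.

```
SEARCH(z, n)

REPEAT 8 times
   Build P(z,n) and draw fresh markers, for this round only.
   Set W0 ← 1 − <g> and W1 ← −<xg>.
   IF W0 > 0 THEN test the points
        (W1 + n^(−3/2) i/(n−|i|)) / W0,    i integer, |i| < n.
   With the resulting z as center, test the points
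        z ± n^(−4) (1 + n^(−1/2))^i,       i = 0, 1, 2, ...
RETURN z.
```

The first list surrounds the estimated center of gravity. Its uneven spacing removes the need to know $K$.

**Lemma C1. Search.** *Started at any record, SEARCH makes at most $C(n+\log K)$ evaluations. The hidden mass of the record that it returns satisfies $E(w)\le CK^{1/2}n^{-5/4}$.*

### 5.2. Layers and weights

The generator runs independent trials, each divided into stages $j=0,1,2,\dots$. Let $z_0$ be the better of the points $\pm4$, and let $z_j=\mathrm{SEARCH}(z_{j-1},2^j)$. Write $h_j,g_j,w_j$ for the quantities associated with $z_j$, and put $g_{-1}=0$. Stage $j$ is responsible for the layer
$$u_j=g_j-g_{j-1}.$$

By Lemma P1, $u_0$ is dominated by $H_0(x)=\min(1/16,\,4|x|^{-3})$, which has area $3/4$. For $j\ge1$, the layer $u_j=(g_j-h_{j-1})_+$ vanishes outside $(-4,4)$ and is monotone on each side of $z_j$. On each cell of $\mathcal P(z_j,2^j)$ within $[-4,4]$, let $H_j$ be the larger end value of $u_j$, and let $H_j=0$ elsewhere. Let $d_j$ be the area under the step function formed in the same way from the smaller end values.

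A trial keeps a partition and markers of its own, separate from those of SEARCH. The value of $f$ at each marker is computed once and stored. Define the weights
$$\Phi_j=t_j+\bigl(1-\langle g_j\rangle\bigr)_+,\qquad t_{-1}=2,\quad t_j=2^{-9j/8}\ \ (j\ge0).$$
They are always computed from the trial's current markers, and $\Phi_{-1}=3$. The partition is refined one cut at a time, and cuts already present are skipped.

```
Insertion of a cut during stage j

Let the cut divide the cell I into I' and I''. Set θ ← Q(I')/Q(I).
Leave the marker of I in the part that contains it.
Draw a fresh marker for the other part.
Let Φ be the value of Φ_(j−1) for the new partition.
Let Φ' and Φ'' be its values for the old partition when the
   marker of I is placed at the marker of I' and of I'', respectively.
With probability 1 − Φ/(θΦ' + (1−θ)Φ''), abandon the trial.
```

### 5.3. The generator

Whenever a trial is abandoned, a new one is started from scratch.

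```
Universal generator (one trial)

[SET-UP]
Let the whole line be the only cell, and draw a fresh marker.
Compute z_0.

[GENERATOR]
FOR j = 0, 1, 2, ... DO
   IF j ≥ 1 THEN
      Set n ← 2^j and z_j ← SEARCH(z_(j−1), n).
      Insert the cuts of P(z_j, n). Compute H_j and d_j.
      IF d_j > t_j THEN
         FOR ℓ = n, 2n, 4n, ... insert the cuts of P(z_(j−1), ℓ)
         UNTIL 1 − Γ(z_(j−1), ℓ) ≥ d_j/2.
   Generate V uniformly on [0, Φ_(j−1)].
   IF V < (1/4) ∫H_j THEN
      Generate X with density proportional to H_j.
      Generate a uniform [0,1] random variate U.
      IF U H_j(X) ≤ u_j(X) THEN RETURN X
      ELSE abandon the trial.
   ELSE IF V < Φ_(j−1) − Φ_j THEN abandon the trial.
```

Since SEARCH uses its own random numbers, we may imagine in the analysis that the whole sequence $(z_j)$ has been drawn in advance. Given this sequence, the successive partitions and all $H_j$ and $d_j$ are fixed.

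**Lemma C2. Available weight.** *The inner loop is finite. When $V$ is generated in stage $j$, we have $\Phi_{j-1}-\Phi_j\ge\frac14\int H_j$ for all positions of the markers.*

**Lemma C3. Law of the markers.** *Condition on $(z_j)$. Consider the moment just after an insertion in stage $j$, with $\Phi=\Phi_{j-1}$, or the end of stage $j$, with $\Phi=\Phi_j$. For every measurable set $F$,*
$$P(\text{the trial is still running and its markers lie in }F)=\tfrac13E^*(\Phi\,\mathbf 1_F),$$
*where $E^*$ refers to fresh markers on the current partition.*

A general density is first shifted and scaled to meet the assumptions of section 2. A probability vector is replaced by the density $f(x)=p_{\lfloor x+1/2\rfloor}$, which has the same mean and a variance larger by $1/12$, and the output is rounded to the nearest integer.

**Theorem C1. Complexity.** *Let a bounded unimodal density, or a unimodal probability vector, have known mean $\mu$ and variance at most a known number $\sigma^2$. Let $M$ be its maximum, which need not be known. The generator halts with probability one, returns a variate with exactly the required distribution, and has*
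$$E(N)\le C(1+\sigma M)^{2/5}.$$

By Theorem L1, neither a knowledge of $M$ nor any fixed number of further moments would lower the exponent.

## 6. Appendix

**Proof of Lemma P1.** Every mode of a unimodal law lies within $\sqrt3$ standard deviations of the mean (Johnson and Rogers, 1951). This gives the monotonicity. For $|x|\ge4$ it follows that
$$1\ge f(x)\int_{|x|/2}^{|x|}y^2\,dy=\tfrac7{24}|x|^3f(x).$$

Between $z$ and a mode we have $f\ge h$, so $g=h$ there. Hence $z$ is a mode of $g$, and $g(x)|x-z|\le\int g\le1$.

The set $A$ is an interval. If it is nonempty, it contains a mode and excludes $\pm4$, so it lies in $(-4,4)$. The hidden part lives on $A$ and is at most $K$, so $c\in A$ and $w\le K|A|$. Finally, $f\ge h$ between $z$ and $c$, so $h|z-c|\le1$.

**Proof of Lemma P2.** Consider a shell $J$. If $r<1$, rule (1) makes no bisection. Let $r\ge1$. The depths $e$ with $2^e<r$ account for fewer than $2r$ bisections. At a depth with $2^e\ge r$, an interval is bisected only if $\operatorname{osc}(I)>G2^e/r^2$. The oscillations at one depth add up to at most $G$, so there are at most $r^22^{-e}$ such intervals. These depths account for at most $2r$ more bisections, and $J$ has at most $5r$ cells.

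The values of $r$ add up to $O(n)$, and there are $O(\log n+\log K)$ shells. This proves the first statement.

Define the *spread* of $\varphi$ on a cell as
$$Q(I)\bigl(\sup\nolimits_I\varphi/q-\inf\nolimits_I\varphi/q\bigr).$$
For fresh markers, $\operatorname{Var}\langle\varphi\rangle$ is at most the sum of the squared spreads. When a cell is divided, the spreads of its parts add up to at most its own spread. It therefore suffices to bound that sum for $\mathcal P(z,n)$ itself.

On a shell, $q$ is constant. Put $\alpha=|J|G$, and, when $w>0$, put $\rho=\sup_J|x-c|$ and $\alpha'=\alpha(\rho+|J|)$. By (1), the spreads of $g$ and $(x-c)g$ on a cell $I\subseteq J$ are at most
$$|I|\operatorname{osc}(I)\le\frac{\alpha}{\max(1,r)^2},\qquad |I|\bigl(\rho\operatorname{osc}(I)+|I|G\bigr)\le\frac{\alpha'}{\max(1,r)^2},$$
respectively. For every $r>0$, the shell thus contributes at most $5\alpha/r$ to $\sum|I|\operatorname{osc}(I)$. It contributes at most $5\alpha^2/r^3$ and $5\alpha'^2/r^3$ to the two sums of squared spreads.

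On an inner shell, $|J|\le\delta$, $G\le\min(h,1/\delta)$ and $\rho+|J|\le3\delta+|z-c|$. By Lemma P1,
$$\alpha\le\min(K\delta,1),\qquad\alpha'\le4\delta.$$
On an outer shell, $G\le4\delta^{-3}$ and $\rho+|J|\le4\delta$, so $\alpha\le4\delta^{-2}$ and $\alpha'\le16/\delta$. Summing geometric series over all shells gives
$$\sum\frac\alpha r\le\frac{CK^{1/4}}n,\qquad\sum\frac{\alpha^2}{r^3}\le\frac{CK^{3/4}}{n^3},\qquad\sum\frac{\alpha'^2}{r^3}\le\frac C{n^3}.$$

On a central cell, $h|I|\le n^{-2}$, $|I|\le n^{-2}$ and $|x-c|g\le2$. On a tail, $Q(I)=n^{-2}/2$, $g/q\le1$ and $|x-c|g/q\le12$. All spreads on these cells are $O(n^{-2})$, and B and C follow.

The tails contribute at most $n^{-2}$ to $\langle g\rangle$, and $q$ is constant on each bounded cell. Hence $\langle g\rangle\le\Gamma(z,n)$. Also, $\Gamma(z,n)-\int g\le n^{-2}+\sum|I|\operatorname{osc}(I)$, where the sum is over the bounded cells. This proves A.

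**Proof of Lemma L1.** Let $D_{sl}$ be the average of $x^s$ over block $i+2nl$, for $0\le s,l\le k$. By multilinearity, $\det D$ is an average of Vandermonde determinants whose nodes are increasing and at least $1/2$ apart. Thus $\det D\ge2^{-k(k+1)/2}$. The entries of $D$ are at most $(k+2)^k$, so those of $D^{-1}$ are bounded in terms of $k$. Give $\psi_{i,r}$ the value $2n(D^{-1})_{lr}$ on block $i+2nl$.

**Proof of Lemma L2.** The Fourier transform of $B$ is $(\sin(\omega/2)/(\omega/2))^{k+1}$. It has zeros of order $k+1$ at the nonzero multiples of $2\pi$. For fixed $x$ and $r\le k$, the transform of the continuous, compactly supported function $y\mapsto y^rB(y-x)$ therefore vanishes at those points. Poisson's summation formula gives
$$\sum_jj^rB(j-x)=E(x+Z)^r,$$
and we average over $X$.

Next, $p_j$ is the value at $j$ of the continuous density of $X+Z$. The density $B$ is log-concave, and the convolution of a unimodal law with a log-concave density is unimodal (Ibragimov, 1956).

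**Proof of Theorem L1.** We first check the family (3). Since $|S|+d\le2\gamma/n$, the spike lies in $[-1,1]$, and $|m_r|\le\gamma n^{-2}$ for $r\ge2$. By (2), the $\psi$ terms in (3) form an admissible function. So $f$ is nonnegative, unimodal and at most $1/d$.

By Lemma L1, the moments of $f$ of orders $0,\dots,k$ are those of the equal mixture of $b$ and an atom at zero. They do not depend upon $(\theta,V,R)$. Call the common mean $\nu$ and the common variance $v$. Then $a/3\le v\le(k+3)^2$.

Let $Y$ have density $f$, and put $X=\mu+\beta(Y-\nu)$. For densities take $\beta^2=\sigma^2/v$. For probability vectors take $\beta^2=(\sigma^2-(k+1)/12)/v$ and apply Lemma L2; here $\sigma\ge\sigma M\ge K_0$. In both cases the mean is $\mu$, the variance is $\sigma^2$, and the first $k$ moments are common to all members. For $K_0$ large, $\beta\ge\kappa_0\sigma$ with $\kappa_0>0$ depending only upon $k$.

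Choose $n$ as the largest integer with
$$\gamma n^{-5/2}\kappa_0\sigma M\ge k+1.$$
For $K_0$ large, $n\ge64$ and $n\ge\kappa(\sigma M)^{2/5}$. The target is bounded by $1/(d\beta)\le M$, so it belongs to the class.

We now work on the scale of $Y$. In the discrete case $(k+1)/\beta\le dM\le d$. Two facts therefore hold in both cases. An evaluation at $x$ depends only upon $f$ in the *window* $[x-d/2,x+d/2]$. Also, the target gives mass at least $1/2$ to $[S-d,S+d]$. By the second fact,
$$P(\text{the output is within }d\text{ of }S)\ge1/4. \tag{4}$$

Let $T=\lfloor n/64\rfloor$. Make a dummy run of the generator with the same random numbers, in which the answers are computed by the same formulas from
$$f^\circ=\tfrac12\Bigl(b-\gamma n^{-2}\sum_{i=1}^n\theta_i\psi_{i,1}\Bigr).$$
Stop this run if it asks for evaluation $T+1$. It produces at most $T+1$ points, namely its evaluation points and possibly an output. Call the run *lucky* if one of these points is within $d$ of $S$, or if one of its windows meets column $R$.

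The dummy run is independent of $(V,R)$. Each window meets at most two columns, so column $R$ is met with probability at most $2T/n$.

Reveal the sign of a column only when a window first meets it. Given the random numbers and the revealed signs, the dummy run is determined. At least $n/2$ signs remain, and they are independent and unbiased. The largest atom of a sum of $L$ random signs is at most $L^{-1/2}$, and the atoms are two apart. Hence $\sum\theta_i+V$ has conditional density at most $n^{-1/2}$, and $S$ has conditional density at most $n^{3/2}/\gamma$.

Each point of the dummy run is therefore within $d$ of $S$ with probability at most $2dn^{3/2}/\gamma=2/n$. It follows that
$$P(\text{lucky})\le\frac{2T+2(T+1)}n\le\frac6{64}<\frac18.$$

If the dummy run is not lucky, $f=f^\circ$ on all its windows, and the true run agrees with it up to the cut-off. If moreover $N\le T$, the output is not within $d$ of $S$. By (4), $P(N>T)\ge1/8$. Thus $E(N)\ge(T+1)/8\ge n/512$ on average over the family, and hence for some member.

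**Proof of Theorem L2.** Take $k=2$ and $n=\lceil\sqrt\sigma\rceil$. Let $\nu$ and $v$ now be the mean and variance of $b$, and put $\beta^2=(\sigma^2-1/4)/v$. Rescale and round $b$ as in the previous proof, and call the result $p$. For $K_0$ large we have
$$n\ge64,\qquad\beta\ge\kappa\sigma,\qquad a/\beta\le M/2,\qquad3/\beta<1/(2n).$$
So $p\in\mathcal D(\mu,\sigma,M)$. Each evaluation depends upon a window of length $3/\beta$, which meets at most two columns.

Put $\eta=\min(M/2,\gamma/n)$. Let $\mathcal E$ be a set of $n$ columns, and let $s\in(-1,1)$ be such that $j=\mu+\beta(s-\nu)$ is an integer. Consider the measure with an atom of mass $\eta$ at $s$ and with density part
$$b-\frac\eta n\sum_{i\in\mathcal E}\bigl(\psi_{i,0}+s\psi_{i,1}+s^2\psi_{i,2}\bigr).$$
The correction is admissible by (2). The measure is thus a unimodal law with the same mean and variance as $b$.

Its rescaled and rounded version $p'$ is at most $a/\beta+\eta\le M$, so $p'\in\mathcal D(\mu,\sigma,M)$. Furthermore, $p'_j\ge\eta B(0)=3\eta/4$. The vectors $p'$ and $p$ differ only at $j-1,j,j+1$ and at indices whose windows meet a column of $\mathcal E$.

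There are finitely many pairs $(j,\mathcal E)$. Outside a null set of random numbers, the set-up is therefore correct on all these vectors $p'$ at once. Run it on $p$. If $N_0>n/2$, we are done. Otherwise, some $\mathcal E$ is met by none of its windows. For each $j$ as above that is at distance at least two from every evaluated index, the run on $p'$ is identical. Hence $H_j\ge3\eta/4$.

There are at least $2\beta-1-3n/2\ge\beta$ such indices. We conclude that
$$\sum_jH_j\ge\tfrac34\beta\eta\ge\kappa\min(\sigma M,\sqrt\sigma).$$
The last inequality of the Theorem follows from $1\le\sigma M\le\sigma$.

**Proof of Lemma C1.** The first list has fewer than $2n$ points, and the second has $O(\sqrt n\log n)$ points in $[-4,4]$. With Lemma P2, this gives the cost.

Put $\varepsilon=K^{1/2}n^{-5/4}$. Call a round *successful* if its first list is tested and contains a point of the interval $A$ belonging to the record at the start of the round. Condition on that record, and assume that $w>0$.

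Since $EW_0=w$, Lemma P2 and Chebyshev's inequality give
$$P(W_0<w/2)\le CK^{3/4}n^{-3}/w^2\le C\varepsilon^2/w^2.$$
Define
$$Y=n^{3/2}(cW_0-W_1)=n^{3/2}\bigl(c+\langle(x-c)g\rangle\bigr).$$
As $\int(x-c)(f-g)=0$ and $f$ has mean zero, $\int(x-c)g=-c$. Thus $EY=0$, and $EY^2\le C$ by part C of Lemma P2.

Suppose that $W_0\ge w/2$. The values $y$ with $(W_1+n^{-3/2}y)/W_0\in A$ form an interval. It contains $Y$, and its length is at least $\Lambda=n^{3/2}w^2/(2K)$. Take a subinterval of length $\min(\Lambda,1+|Y|)$ that contains $Y$. On it, the map $y\mapsto y/(1+|y|)$ has derivative at least $1/(4(1+|Y|)^2)$. This map sends the line onto $(-1,1)$, and $i/(n-|i|)$ to $i/n$. So the round can fail only if
$$\frac{\min(\Lambda,1+|Y|)}{4(1+|Y|)^2}\le\frac1n.$$
This requires $(1+|Y|)^2\ge w^2/(8\varepsilon^2)$ or $1+|Y|\ge n/4$. By Markov's inequality,
$$w\,P(\text{failure})\le w\min(1,C\varepsilon^2/w^2)+Cn^{-2}\le C\varepsilon. \tag{5}$$
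The bound $w\,P(\text{failure})\le C\varepsilon$ is trivial when $w=0$.

In a successful round, the center $z$ of the second list lies in $A$. The interval $A'$ at the end of the round is contained in $A$, and contains neither this center nor any point of the second list. If nonempty, it lies either within $n^{-4}$ of $z$ on one side, or between consecutive list points at distances $D$ and $D(1+n^{-1/2})$ from $z$, where $D\le|A|$. Therefore
$$|A'|\le\max(n^{-4},\,n^{-1/2}|A|).$$

After eight successes the length is at most $8n^{-4}$, and the hidden mass is at most $\min(1,8Kn^{-4})\le3\varepsilon$. Otherwise, the final hidden mass is at most the hidden mass at the start of a failed round. Summing (5) over the eight rounds concludes the proof.

**Proof of Lemma C2.** For $j=0$ we have $\Phi_{-1}-\Phi_0\ge1>3/16$. Let $j\ge1$ and $n=2^j$.

On the inner shell that starts at $z_j\pm\delta$, the area under $H_j$ is at most $\delta u_j(z_j\pm\delta)$. The preceding shell or central cell has length at least $\delta/2$, so it contributes at least half of this bound to $d_j$. The area under $H_j$ on the central cells is at most $2n^{-2}\le2t_j$. Hence
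$$\int H_j\le2d_j+2t_j. \tag{6}$$
Since $t_{j-1}\ge2t_j$, we also have
$$\Phi_{j-1}-\Phi_j\ge t_j+\min\bigl(\langle u_j\rangle,\,(1-\langle g_{j-1}\rangle)_+\bigr). \tag{7}$$

If $d_j\le t_j$, then (6) and (7) suffice. If $d_j>t_j$, note that $w_{j-1}\ge\int u_j\ge d_j>0$. By part A of Lemma P2, the inner loop stops at the latest when
$$CK^{1/4}/\ell\le w_{j-1}/2. \tag{8}$$
When it stops, $1-\langle g_{j-1}\rangle\ge d_j/2$. Moreover $\langle u_j\rangle\ge d_j$, because the partition refines $\mathcal P(z_j,n)$. The right side of (7) is then at least $t_j+d_j/2$, which exceeds $\frac14\int H_j$ by (6).

**Proof of Lemma C3.** The formula holds at the start of a trial, with $\Phi=\Phi_{-1}=3$. Assume that it holds before an insertion. The law of a fresh marker on $I$ is the mixture, with weights $\theta$ and $1-\theta$, of the laws of fresh markers on $I'$ and $I''$. Once the extra marker has been drawn, the subprobability law of a running trial therefore has density
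$$\tfrac13\bigl(\theta\Phi'+(1-\theta)\Phi''\bigr)$$
with respect to fresh markers on the new partition.

The new value of $\langle g_{j-1}\rangle$ is the average, with the same weights, of the two values used in $\Phi'$ and $\Phi''$. By the convexity of $(1-x)_+$, we have $0<\Phi\le\theta\Phi'+(1-\theta)\Phi''$. The abandonment probability thus lies in $[0,1]$, and the surviving density is $\Phi/3$.

At the end of stage $j$, Lemma C2 shows that the trial continues with conditional probability $\Phi_j/\Phi_{j-1}$. This changes the density from $\Phi_{j-1}/3$ to $\Phi_j/3$.

**Proof of Theorem C1.** After the reductions of section 5.3, we have $K\le2+\sigma M$. It suffices to prove exactness and the bound $E(N)\le CK^{2/5}$.

*Exactness.* Condition on $(z_j)$. By Lemma C3, a trial proposes a point in stage $j$ with probability
$$E^*\Bigl(\frac{\Phi_{j-1}}3\cdot\frac{\int H_j}{4\Phi_{j-1}}\Bigr)=\frac1{12}\int H_j.$$
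So stage $j$ returns a value with subprobability density $u_j/12$. By Lemma C1, $w_j\downarrow0$ almost surely, and hence $\sum_ju_j=f$ almost everywhere. A trial therefore returns a value with subprobability density $f/12$.

If the current partition refines $\mathcal P(z_i,\ell)$, part B of Lemma P2 gives
$$E^*\Phi_i\le t_i+w_i+CK^{3/8}\ell^{-3/2}. \tag{9}$$
By (9) and Lemmas C1 and C3, stage $j\ge1$ is reached with unconditional probability at most
$$Cn^{-9/8}+C\min(1,K^{1/2}n^{-5/4}),\qquad n=2^j. \tag{10}$$
(For $j=1$ this is trivial.) Every trial thus ends with probability one. The number of trials is geometric with mean $12$, and the output has density $f$. By Wald's identity, it remains to bound the expected cost of one trial.

*The main cost.* The set-up and stage $0$ cost $O(1)$. Leave aside the passes of the inner loop with $\ell\ge2n$. The rest of stage $j$ takes at most $C(n+\log K)$ evaluations. Multiply this by (10) and sum over $n=2,4,8,\dots$. Splitting the sum at $n=K^{2/5}$ gives
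$$\sum_nn\min(1,K^{1/2}n^{-5/4})\le CK^{2/5}.$$
The other terms add up to $O(\log^2K)$.

*The remaining passes.* Condition on $(z_j)$ again, and consider a stage with $d_j>t_j$. Write $w=w_{j-1}$, so that $w>t_j\ge t_{j-1}/3$. By (8), a pass with $\ell\ge2n$ occurs only if $\ell\le CK^{1/4}/w$. It takes at most $C\ell\log K$ evaluations.

When this pass begins, the partition refines $\mathcal P(z_{j-1},\ell/2)$. By (9) and Lemma C3, it is reached with probability at most $4w+\min(1,CK^{3/8}\ell^{-3/2})$. Summing over powers of two, the expected cost of these passes in one stage is at most
$$C\log K\Bigl(\sum_{\ell\le CK^{1/4}/w}\ell w+\sum_\ell\ell\min(1,K^{3/8}\ell^{-3/2})\Bigr)\le CK^{1/4}\log K.$$

By Lemma C1 and Markov's inequality, the expected number of indices $j$ with $d_j>t_j$ is at most
$$\sum_{j\ge1}P(w_{j-1}>t_j)\le\sum_{j\ge1}\min(1,CK^{1/2}2^{-j/8})\le C\log K.$$
All remaining passes together thus cost $O(K^{1/4}\log^2K)$ on average, which is $O(K^{2/5})$. This concludes the proof of Theorem C1.
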